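# Cumulative Prospect Theory under a Memory Budget: Lower Bounds and Optimal Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with cumulative prospect theory (CPT) is held to require the whole return distribution, and the CPT-value has no Bellman equation. We determine how much of the distribution is needed. For every continuous weight function, we find, up to logarithmic factors, how many bits about one distribution allow the CPT-value of its mixture with another to be estimated. The answer is governed by a quadratic variation of the weight's increments. Every non-identity weight requires $\tilde\Omega(\epsilon^{-1/2})$ bits for accuracy $\epsilon$, and this is tight for the Tversky–Kahneman and Prelec weights. For Hölder weights of order $\alpha$, the worst case is $\tilde\Theta(\epsilon^{-2/(2+\alpha)})$ bits with randomization and $\tilde\Theta(\epsilon^{-1})$ without. One summary, built without knowing the weight, attains these bounds. In problems with terminal outcomes it satisfies a Bellman recursion whose error does not grow with the horizon. We also characterize the memory needed with several passes over the data.

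## 1 Introduction

A system that serves people has to judge outcomes as they do, and it has to do so from the records it keeps. Take a traffic controller that logs delays in the morning and in the evening. If travelers care about the expected delay, a count and a sum are a complete record of the morning. If they distort probabilities, as in the cumulative prospect theory of Tversky and Kahneman (1992), the importance of a morning delay depends on its rank among all delays. That rank is unknown until the evening. The same issue arises in dynamic programming, where a state is summarized before it is known how its return will be mixed with others.

Prashanth et al. (2016), who brought CPT to reinforcement learning (RL), point to two obstacles: the need to estimate the whole distribution, and the absence of a Bellman equation. Their estimator stores and sorts $O(\epsilon^{-2/\alpha})$ samples when the weight is Hölder continuous of order $\alpha$. Jie et al. (2018) showed that this many samples can be necessary. We ask how far the stored information can be reduced.

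**Our contributions:** We associate with each weight two explicit quantities, $V_1(k)$ and $V_2(k)$. Up to logarithmic factors, the best error achievable with $k$ bits is $V_2(k)/k$, or $V_1(k)/k$ for deterministic schemes. The lower bound holds for a single Bellman backup and arbitrary encodings. The upper bound holds through any number of backups, and for data streams. A third quantity governs estimators that make several passes. The resulting numbers of bits, with logarithmic factors omitted, are as follows.

| Weight | Deterministic, one pass | Randomized, one pass | Randomized, polylogarithmically many passes |
|---|---|---|---|
| Hölder of order $\alpha$, worst case | $\epsilon^{-1}$ | $\epsilon^{-2/(2+\alpha)}$ | $\epsilon^{-2/3}$ |
| Lipschitz, worst case | $\epsilon^{-1}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ |
| Tversky–Kahneman, Prelec | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-2/5}$ |
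| CVaR | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $1$ |

*Table 1: Memory needed for accuracy $\epsilon$.*

For comparison, recent CPT algorithms work with the full vector of outcome probabilities (Brihaye et al., 2025) or with a sorted sample (Lepel and Barakat, 2026). A histogram, as in categorical distributional RL (Bellemare et al., 2017), uses $1/\epsilon$ numbers. Quantile sketches use at least as many (Karnin et al., 2016; Gupta et al., 2024; Domes and Veselý, 2026). Rowland et al. (2019) characterize the finite families of expectations that obey an exact Bellman equation. Our lower bound also covers approximate and nonlinear representations.

Two works are closest to ours. Andoni et al. (2020) show that sketching one-dimensional hinge losses takes about $\epsilon^{-1/2}$ space. This and multi-pass selection (Munro and Paterson, 1980) essentially give the CVaR row. Gopalan et al. (2025) study the communication needed to estimate $\mathbb E f(X,Y)$ when two parties hold the laws of $X$ and $Y$, and obtain exponents below one for special kernels. A quadratic weight corresponds to $f(x,y)=|x-y|$, and we claim no novelty for its multi-pass exponent $2/5$. Our results go further in that *(i)* they cover every continuous weight, for which the functional is in general neither convex nor bilinear, and *(ii)* one summary is nearly optimal for each weight separately.

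Section 2 sets up the problem. Section 3 gives the results on prediction, Section 4 their consequences for control, and Section 5 concludes. The proofs are in Appendices A–F.

## 2 CPT-value and its summaries

A *weight* is a continuous non-decreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Let $\omega$ be its modulus of continuity. For a law $P$ on $[0,1]$, the CPT-value is

$$\mathbb C(P)=\int_0^1 w\big(P((z,1])\big)\,dz .$$

Throughout, $n=2^D\ge4$ and $1\le k\le n$ are integers. Subadditivity gives $\omega(1/n)\ge1/n$. The notation $\tilde\Omega,\tilde\Theta$ hides powers of $\log n$.

**Definition 1 (Scheme).** An *$s$-bit scheme* consists of an encoder and a decoder that share a random seed. The input is a pair of measures $\mu,\nu$ on $[0,1]$, each a sum of atoms of mass $1/n$, with total mass one. The encoder sees $\mu$ and outputs $s$ bits. The decoder sees these bits and all of $\nu$, and estimates $\mathbb C(\mu+\nu)$. The *error* is the worst-case root mean square error. The scheme is *deterministic* if it uses no seed.

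**Remark 1** *(Bellman equations).* Suppose a state moves with probabilities $\lambda$ and $1-\lambda$ to states with return laws $P$ and $Q$. Any value function from which a backup can compute the CPT-value gives a scheme with $\mu=\lambda P$ and $\nu=(1-\lambda)Q$.

**Remark 2** *(Samples).* For gains in $[0,1]$, the estimator of Prashanth et al. is within $\omega(1/n)$ of the CPT-value of the empirical law. An algorithm that approximates this value in one pass, retaining $s$ bits between samples, gives an $s$-bit scheme. So does an algorithm that estimates $\mathbb C(\lambda P+(1-\lambda)Q)$ from an i.i.d. batch from $P$ followed by one from $Q$. Our lower bounds do not apply to a single i.i.d. stream, where nested Monte Carlo over a random threshold $z$ needs only a few counters.

**Remark 3** *(Gains and losses).* With bounded continuous utilities $u^\pm$, the general CPT-value is, after scaling, a difference of two functionals of the above form, applied to $u^+(X)$ and $u^-(X)$. Upper bounds for the two parts add. Lower bounds apply to either part by taking $X$ of one sign.

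The relevant property of the weight is expressed through the mixed difference

$$\Delta(p,t,h)=w(p+t+h)-w(p+t)-w(p+h)+w(p),\qquad p,t,h\ge0 .$$

It measures how the effect of a probability $t$ changes when its rank is shifted by $h$. The *span* of the triple $(p,t,h)$ is $[p,p+t+h]\subset[0,1]$.

**Definition 2 (Variation of a weight).** A triple is *$k$-admissible* if its span lies in $[kt,1-kt]$. For $q\in\{1,2\}$, let

$$V_q(k)=\max\Big(\sum_i|\Delta(p_i,t_i,h_i)|^q\Big)^{1/q},$$

where the maximum is over at most $k$ triples that are $k$-admissible and whose spans have disjoint interiors. Let

$$A(k)=\max\ \min_{i\le k}|\Delta(p_i,t_i,t_i)|,$$

where the maximum is over $k$ triples, not necessarily admissible, whose spans have disjoint interiors. The maxima exist by compactness.

## 3 CPT-value estimation with limited memory

### 3.1 A lower bound for every weight

**Theorem 1 (Lower bound).** *Every scheme with at most $k/6$ bits has error at least*

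$$\frac1{32D}\left(\frac{V_2(k)}k-5\,\omega(1/n)\right).$$

*For deterministic schemes, the same holds with $V_1$ in place of $V_2$.*

*Proof.* See Appendix B.

The encoder's measure hides $k$ bits in the positions of $k$ small atoms. By choosing $\nu$, the decoder slides these atoms past the ranks at which $w$ is most nonlinear, and recovers the bits from the estimates.

### 3.2 A matching estimation scheme

Divide $[0,1)$ into cells $K_i=[(i-1)/k,i/k)$ and bisect each cell $D$ times. The resulting half-open intervals are the *nodes* of $k$ binary trees. Write $z_v$ for the left endpoint of node $v$, and set

$$\tau=\frac1n,\qquad \delta=\frac1{2D(k+1)} .$$

Given a law $P$, move every outcome to the left endpoint of its leaf, assigning the outcome $1$ to the last leaf. Multiply the resulting law by $1-2\tau$, call it $\pi$, and put

$$S(z)=\tau+\pi((z,1)).$$

These operations commute with mixing. Draw independent thresholds $Z_1,\dots,Z_k$, with $Z_i$ uniform among the left endpoints of leaves in $K_i$. All summaries use the same thresholds.

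A *summary* of $P$ describes a decomposition $\pi=\sum_v\pi_v$, with $\pi_v$ supported on $v$. It stores $S(Z_1),\dots,S(Z_k)$. For each nonempty node it also stores the mass $m_v$ of $\pi_v$, the mean $\bar x_v$ of $\pi_v/m_v$, and one representative $X_v$ with law $\pi_v/m_v$. A sure outcome is summarized by a single leaf.

To *pool* several such records, add their masses and take the weighted average of their means. Keep one representative, chosen with probability proportional to mass using fresh randomness.

> **Algorithm 1: Backup of summaries**
>
> **Input:** summaries of $P_1,P_2,\dots$ and probabilities $\lambda_1,\lambda_2,\dots$
>
> 1. Average the values $S(Z_i)$ with weights $\lambda_j$.
> 2. Multiply the masses in summary $j$ by $\lambda_j$, and pool the records at each node.
> 3. Let $L_v$ and $R_v$ be the current total masses of the nodes wholly to the left and wholly to the right of $v$. While some internal node $v$ has children $v',v''$, not both empty, with
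> $$m_v+m_{v'}+m_{v''}\le\delta\big(\tau+\min(L_v,R_v)\big),$$
> take the first such node in a fixed order and pool the three records at $v$.
>
> **Return** the result as the summary of $\sum_j\lambda_jP_j$.

The weight is used only when a value is read out. Let $S^-(z)$ be $\tau$ plus the mass of the nodes wholly to the right of $z$. Let $b(z)$ be the mass of the internal nodes containing $z$. For $z\in K_i$,

$$S(z)\in[S^-(z),S^-(z)+b(z)]\subset J_i:=\Big[\tau+\pi\big([\tfrac ik,1)\big),\ \tau+\pi\big([\tfrac{i-1}k,1)\big)\Big].$$

Both intervals can be computed from the summary.

If $b(z)>0$, exactly one of $|J_i|,|J_i|/2,|J_i|/4,\dots$ lies in $[b(z),2b(z))$. Let $I(z)$ be the leftmost subinterval of $J_i$ of that length containing $[S^-(z),S^-(z)+b(z)]$. Let $\ell_z$ be the chord of $w$ over $I(z)$. If $b(z)=0$, let $\ell_z$ be the constant $w(S^-(z))$. With $g(z)$ the slope of $\ell_z$, the estimate is

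$$\begin{aligned}
\widehat{\mathbb C}={}&\int_0^1\ell_z(S^-(z))\,dz+\frac1k\sum_{i=1}^k(w-\ell_{Z_i})(S(Z_i))\\
&+\sum_{v\text{ internal, nonempty}}m_v\Big[g(z_v)(\bar x_v-z_v)+\int_{z_v}^{X_v}\big(g(z)-g(z_v)\big)dz\Big].
\end{aligned}\tag{1}$$

Thus the masses determine where to linearize the weight. The means and representatives estimate the linear part, and the thresholds estimate the remainder.

#### Main results

**Theorem 2 (Upper bound).** *Consider a finite acyclic Markov chain with outcomes at its terminal states, and compute summaries backwards by Algorithm 1. At every state the summary consists of $O(kD^3)$ numbers. If $P$ is the law of the outcome from that state, then for every weight,*

$$\Big(\mathbb E\big(\widehat{\mathbb C}-\mathbb C(P)\big)^2\Big)^{1/2}\le\frac{5V_2(k)}k+2\omega(1/n).$$

*If the random choices are fixed arbitrarily, the error is at most $3DV_1(k)/k+2\omega(1/n)$. Applied to $n$ samples one at a time, the algorithm estimates the CPT-value of their empirical law, with these errors, in one pass and $O(kD^4)$ bits.*

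*Proof.* See Appendix C.

Revisiting the data changes the answer.

**Theorem 3 (Several passes).** *Consider estimating the CPT-value of the empirical law of $n$ points, presented in an arbitrary order.*

*(i) With $O(D)$ passes and $O(kD)$ bits, error $A(k)/\sqrt k+2/n$ is achievable.*

*(ii) If $R$ passes and $s$ bits achieve error less than $(A(k)-6\omega(1/n))/(8\sqrt k)$, then $Rs\ge ck-c'D$, where $c,c'>0$ are absolute constants.*

*Proof.* See Appendix D.

### 3.3 Results for Hölder continuous and standard weights

For $0<\eta<1$, the weights of Tversky and Kahneman (1992) and of Prelec (1998) are

$$\frac{p^\eta}{(p^\eta+(1-p)^\eta)^{1/\eta}}\qquad\text{and}\qquad\exp\big(-(-\ln p)^\eta\big).$$

In the first, $\eta$ is restricted so that the function is monotone. The CVaR weight is $\min(p/\beta,1)$, with $0<\beta<1$. Constants below may depend on $w$.

**Proposition 4 (Size of the variations).**

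1. *Every weight other than the identity has $V_1(k)\ge V_2(k)=\Omega(1/k)$.*
2. *Every weight has $V_1(k)\le1$, $V_2(k)\le\sqrt{\omega(1/k)}$ and $A(k)\le1/k$.*
3. *For each $\alpha\in(0,1)$, one fixed Hölder weight of order $\alpha$ has $V_1(k)=\Omega(1)$, $V_2(k)=\Omega(k^{-\alpha/2})$ and $A(k)=\Omega(1/k)$. For $\alpha=1$ the same holds up to a factor $\log^2k$.*
4. *The Tversky–Kahneman and Prelec weights have $V_1(k)=O(1/k)$ and $A(k)=\Theta(k^{-2})$. The CVaR weight has $V_1(k)=O(1/k)$ and $A(2)=0$.*

*Proof.* See Appendix E.

Take $n$ to be the least power of two with $\omega(1/n)\le\epsilon^2$. For all weights in Table 1, $D$ is then polylogarithmic in $1/\epsilon$. Substituting Proposition 4 into Theorems 1–3 proves every entry of the table.

In particular, a histogram of the whole distribution is nearly optimal among deterministic schemes for the worst Lipschitz weights. Randomized schemes improve on it by a power of $\epsilon$ for every Hölder weight.

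## 4 CPT-value optimization

The optimization algorithm of Prashanth et al. compares two policies at each step. Such a comparison already needs the memory of prediction. In the other direction, summaries suffice to optimize the randomization over given policies.

**Proposition 5 (Control).**

*(i) Let $0<\epsilon<1/2$. Suppose the decoder in Definition 1 is also given $a\in[0,1]$ and must choose between the lottery $\mu+\nu$ and the sure outcome $a$. If $s$ bits allow an $\epsilon$-optimal choice with probability $2/3$, then some scheme with $O(s\log(1/\epsilon))$ bits has error at most $3\epsilon$.*

*(ii) Given $m$ policies, $O(m\log(mn))$ independent copies of their summaries suffice to find, with probability $2/3$, a mixture whose CPT-value is within $O(V_2(k)/k+\omega(1/n))$ of the best mixture.*

*Proof.* See Appendix F.

## 5 Conclusions and Future Work

Any distortion of probabilities raises the size of a value function from logarithmic to polynomial in $1/\epsilon$. The variations $V_1$ and $V_2$ determine that size up to logarithmic factors, which we have not optimized.

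The lower bound applies to any class of decision processes that includes the two-successor example of Remark 1. The matching recursion requires terminal outcomes, or a state that records the accumulated reward. We do not know whether summaries of the same size can also support shifts by intermediate rewards. We also leave open whether finding the best mixture always needs as much memory as comparing two policies.

# Appendix

## A Facts about mixed differences

Directly from the definition,

$$\Delta(p,t+t',h)=\Delta(p,t,h)+\Delta(p+t,t',h).\tag{2}$$

The next lemma is the simplest case of the inequality of Whitney (1957).

**Lemma 6.** *If $\ell$ is the chord of $w$ over an interval $I$, then $\max_I|w-\ell|\le|\Delta(p,t,t)|$ for some triple with span in $I$.*

*Proof.* Let $f=w-\ell$. Let $x$ maximize $|f|$ on $I$, and let $t$ be its distance to the nearer endpoint. One of $f(x\pm t)$ is zero, so $|f(x-t)-2f(x)+f(x+t)|\ge|f(x)|$. The left side equals $|\Delta(x-t,t,t)|$. ∎

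**Lemma 7.** *For every triple $(p,t,h)$, either $|\Delta(p,t,h)|\le5\omega(1/n)$, or there is a triple $(p',t',h')$ of multiples of $1/n$ such that $t'\le t$, its span lies in the original span, and its mixed difference is within $5\omega(1/n)$ of the original one.*

*Proof.* If $t<1/n$, the first alternative holds. Otherwise, round $p$ up to $p'$, round $p+t$ down to $p'+t'$, and round $h$ down to $h'$. The four evaluation points move by at most $1/n$, $1/n$, $1/n$ and $2/n$. ∎

## B Proof of Theorem 1

Let $q=2$ for randomized schemes and $q=1$ for deterministic ones. We may assume $V_q(k)>5k\omega(1/n)$. Denote the error of the scheme by $\epsilon$.

**Reduction to a common step.** Take a family attaining $V_q(k)$. Round or discard each triple according to Lemma 7. The $\ell^q$ norm of the differences falls by at most $5k\omega(1/n)$.

Expand each remaining step $t_i$ in binary and apply (2). This writes the vector of differences as a sum of $D$ vectors, where the $j$th uses only the step $2^{-j}$. Each new triple has a step no larger than that of its parent triple and a span inside the parent's span, so it is admissible.

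By the triangle inequality, there are a common step $t$ and $m\le k$ admissible triples $(p_i,t,h_i)$ of multiples of $1/n$, whose differences $a_i\ne0$ satisfy

$$\|a\|_q\ge\frac{V_q(k)-5k\omega(1/n)}D.\tag{3}$$

Their spans have disjoint interiors, so we can order them with

$$p_i\ge p_{i+1}+t+h_{i+1}.\tag{4}$$

**The inputs.** For $x\in\{0,1\}^k$, let $\mu_x$ have an atom of mass $t$ at $(j-1+x_j)/k$ for each $j=1,\dots,k$. Then

$$\mu_x((z,1])=t(k-j+x_j)\qquad\text{for }z\in K_j .$$

Fix a shift $r\in\{1-m,\dots,k-1\}$. There are fewer than $2k$ shifts. Call $j\in\{1,\dots,k\}$ *active* if $1\le j-r\le m$. For $y\in\{0,1\}^k$ and active $j$, put

$$B_j=p_{j-r}+h_{j-r}y_j-t(k-j).$$

Put $B_j=1-kt$ before the active indices and $B_j=0$ after them.

Admissibility gives $0\le B_j\le1-kt$, and (4) gives $B_j\ge B_{j+1}$. Hence there is a measure $\nu_{r,y}$ on $\{0,1/k,\dots,1\}$ with mass $1-kt$ and tail $B_j$ on $K_j$. Its atoms are multiples of $1/n$, so $(\mu_x,\nu_{r,y})$ is a valid input. Its CPT-value is

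$$F_r(x,y)=\frac1k\sum_{j\text{ active}}w(p_{j-r}+tx_j+h_{j-r}y_j)+(\text{terms independent of }y).\tag{5}$$

**Randomized schemes.** We recover $x$ by Fourier inversion, in the spirit of the reconstruction attack of Dwork and Yekhanin (2008). Let $\chi_j(y)=2y_j-1$ and $d_i=w(p_i+h_i)-w(p_i)$. Write $\mathbb E_y$ for the uniform average over $y$. By (5), for active $j$,

$$2k\,\mathbb E_y[F_r(x,y)\chi_j(y)]=d_{j-r}+a_{j-r}x_j .$$

From the message and the seed, compute the decoder's output $\widehat F_r(y)$ for every $r$ and $y$. For $i\le m$ and $j\le k$, define

$$Y_{ij}=2k\,\mathbb E_y[\widehat F_{j-i}(y)\chi_j(y)]-d_i,\qquad \hat x_j=\frac{\sum_ia_iY_{ij}}{\|a\|_2^2}.$$

The functions $\chi_j$ are orthonormal. Bessel's inequality therefore gives, for each $r$,

$$\mathbb E\sum_{j\text{ active}}(Y_{j-r,j}-a_{j-r}x_j)^2\le4k^2\epsilon^2 .$$

Each pair $(i,j)$ belongs to exactly one shift. Summing over shifts and applying Cauchy–Schwarz,

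$$\mathbb E\sum_j(\hat x_j-x_j)^2\le\frac{8k^3\epsilon^2}{\|a\|_2^2}.$$

Suppose $\epsilon\le\|a\|_2/(12k)$. Rounding each $\hat x_j$ to $\{0,1\}$ then makes at most $32k/144<k/4$ mistakes in expectation.

Take $x$ uniform and independent of the seed. Let $H_2$ be the binary entropy. Since the coordinates of $x$ are independent, Fano's inequality and concavity of $H_2$ give

$$s\ge\sum_j I(x_j;\text{message},\text{seed})\ge k\big(1-H_2(1/4)\big)>k/6,$$

where $I$ is mutual information. This is a contradiction. Hence $\epsilon>\|a\|_2/(12k)$, and (3) gives the claim.

**Deterministic schemes.** Some message is shared by at least $2^{5k/6}$ strings. A Hamming ball of radius $k/4$ contains at most $2^{H_2(1/4)k}<2^{5k/6}$ strings. So two strings $x,x'$ at distance more than $k/4$ have the same message. Averaging over shifts, some $r$ satisfies

$$\sum_{j\text{ active}}|a_{j-r}|\,|x_j-x'_j|\ge\|a\|_1/8 .$$

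By (5), the function $y\mapsto F_r(x,y)-F_r(x',y)$ is affine on $\{0,1\}^k$, with coefficients $a_{j-r}(x_j-x_j')/k$. Its maximum and minimum therefore differ by at least $\|a\|_1/(8k)$.

The decoder gives the same answers for $x$ and $x'$, so this function has absolute value at most $2\epsilon$. Thus $\epsilon\ge\|a\|_1/(32k)$, and (3) completes the proof. ∎

## C Proof of Theorem 2

The compression in Algorithm 1 adapts the q-digest (Shrivastava et al., 2004) with rank-dependent capacities (Cormode et al., 2006). Sampling the remainder of a deterministic approximation is classical in quadrature; see Novak (1992) for monotone integrands. Our task is to bound both random terms in (1) by the quantity appearing in Theorem 1.

Write $\rho(p)=\min(p,1-p)$.

**Lemma 8.** *Every summary has $O(kD^3)$ nonempty nodes and satisfies*

$$m_v\le\delta\,\rho(S(z))\quad\text{for all internal }v\text{ and }z\in v.\tag{6}$$

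*Each representative has law $\pi_v/m_v$, and representatives at nodes of the same depth are independent.*

*Proof.* A terminal summary has no nonempty internal node, so it satisfies (6). Steps 1 and 2 preserve (6) because $\rho$ is concave. Step 3 preserves it because $S(z)\ge\tau+R_v$ and $1-S(z)\ge\tau+L_v$ for $z\in v$. Step 3 terminates because each pooling lowers the sum of the depths of the nonempty nodes.

For the size bound, fix a depth. List from left to right the nodes at that depth which have a nonempty child. Let $f_j$ be the total mass of the $j$th node and its two children. At termination,

$$f_j>\delta\Big(\tau+\min\Big(\sum_{l<j}f_l,\ \sum_{l>j}f_l\Big)\Big).$$

The indices at which the left sum attains the minimum form an initial segment. Along it, $\tau+\sum_{l\le j}f_l$ grows by a factor of at least $1+\delta$ at each step, starting from $\tau$ and remaining at most $1$. So the segment has at most $D/\log_2(1+\delta)\le D/\delta$ indices.

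The same argument applies from the right. Counting two children for each listed node, and adding the roots, gives at most $k+4D^2/\delta=O(kD^3)$ nonempty nodes.

Pooling preserves the stated law of a representative, by induction. All masses and compression decisions are deterministic, and records only move upward. Hence $X_v$ depends only on random choices made at $v$ and its descendants, in this and earlier backups. For distinct nodes of one depth these sets of choices are disjoint. This remains true when a summary is reused by several states. ∎

Let $\psi_i$ be the largest value of $|\Delta|$ over $k$-admissible triples with span in $J_i$. The intervals $J_i$ have disjoint interiors, so

$$\|\psi\|_q\le V_q(k).\tag{7}$$

**Lemma 9.** *For $z\in K_i$, we have $|(w-\ell_z)(S(z))|\le\psi_i$. For a nonempty internal node $v\subset K_i$ and $z,z'\in v$, we have $m_v|g(z)-g(z')|\le\psi_i$.*

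*Proof.* If $b(z)=0$, the first expression is zero. Otherwise, exactly $D$ internal nodes contain $z$, so (6) gives

$$|I(z)|<2b(z)\le\frac{\rho(S(z))}{k+1}.$$

Since $S(z)\in I(z)$, it follows that

$$I(z)\subset\big[k|I(z)|,\ 1-k|I(z)|\big].\tag{8}$$

Every triple with span in $I(z)$ is therefore admissible. Lemma 6 gives the first claim.

For the second, assume $t:=|I(z)|\le|I(z')|$. The ratio of these lengths is a power of two. Hence $I(z')$ splits into intervals of length $t$, and $tg(z')$ is the average increment of $w$ over them.

By (8), these intervals and $I(z)$ all lie in $J_i\cap[kt,1-kt]$. The increments of $w$ over two intervals of length $t$ differ by $\pm\Delta(p,t,h)$, where the span is the convex hull of the two intervals. Thus $t|g(z)-g(z')|\le\psi_i$. Finally, $m_v\le b(z)\le t$. ∎

**The error bounds.** Rounding the outcomes changes the CPT-value by at most $1/(kn)$. Passing to $S$ changes each tail probability by at most $\tau$. Therefore

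$$\Big|\mathbb C(P)-\int_0^1w(S(z))\,dz\Big|\le2\omega(1/n).\tag{9}$$

A leaf containing $z$ has no mass above $z$. Hence

$$S(z)=S^-(z)+\sum_{v\ni z,\ v\text{ internal}}\pi_v((z,1)).$$

Writing $w=\ell_z+(w-\ell_z)$ and applying Fubini's theorem,

$$\int_0^1w(S(z))\,dz=\int_0^1\ell_z(S^-(z))\,dz+\int_0^1(w-\ell_z)(S(z))\,dz+\sum_{v\text{ internal}}\int\!\!\int_{z_v}^xg(z)\,dz\,d\pi_v(x).$$

The functions $S(z)$ and $\ell_z$ are deterministic and constant in $z$ on each leaf. So the right side equals $\mathbb E\widehat{\mathbb C}$.

By Lemma 9, the threshold sum in (1) has independent terms bounded by $\psi_i/k$. Its standard deviation is at most $\|\psi\|_2/k$.

A node of depth $d$ in $K_i$ contributes a random integral term bounded by $2^{-d}\psi_i/k$. There are at most $2^d$ such nodes. By Lemma 8, the total contribution of depth $d$ has standard deviation at most $2^{-d/2}\|\psi\|_2/k$. The triangle inequality in $L^2$ gives

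$$\sqrt{\operatorname{Var}\widehat{\mathbb C}}\le\Big(1+\sum_{d\ge0}2^{-d/2}\Big)\frac{\|\psi\|_2}k\le\frac{5\|\psi\|_2}k .$$

For any fixed choices, the same termwise bounds give

$$|\widehat{\mathbb C}-\mathbb E\widehat{\mathbb C}|\le\frac{(2+2D)\|\psi\|_1}k\le\frac{3D\|\psi\|_1}k .$$

Both claims follow from (7) and (9).

**Streams.** On receiving the $j$th point, back up the current summary and that point with probabilities $1-1/j$ and $1/j$. Apart from known scalings and offsets, the masses, first moments $m_v\bar x_v$ and tail values are integers of $O(D)$ bits. So are the node names, representatives and thresholds. Lemma 8 gives $O(kD^4)$ bits in total. ∎

## D Proof of Theorem 3

**Part (i).** Put $a=A(k)+1/n$. Starting from $0$, choose successive longest intervals within which all differences $|\Delta(p,t,t)|$ are at most $a$. By continuity, each interval that ends before $1$ contains such a difference equal to $a$. Since $a>A(k)$, there are at most $k$ intervals. By Lemma 6, the piecewise linear interpolant $\bar w$ on them satisfies $|w-\bar w|\le a$.

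Round the data down to multiples of $1/n$, at a cost of $1/n$, and let $S$ now denote their empirical tail function. For each breakpoint $p$ of $\bar w$, find the first grid point $z$ with $S(z)\le p$. Parallel binary searches do this in $O(D)$ passes with $O(k)$ counters.

Between consecutive points found, $\bar w(S(z))$ is a fixed affine function of $S(z)$. Also, $\int_0^zS$ is the average of $\min(x,z)$ over the data. One more pass therefore computes $\int_0^1\bar w(S)$ exactly.

In that pass, evaluate $S$ at $k$ independent uniform grid points in $[0,1)$. The average of $(w-\bar w)(S)$ over them is unbiased for the remaining integral and has standard deviation at most $a/\sqrt k$. This proves (i).

**Part (ii).** We use the theorem of Chakrabarti and Regev (2012). Suppose two parties hold $\xi,\zeta\in\{-1,1\}^k$, with the promise $|\langle\xi,\zeta\rangle|\ge2\sqrt k$. Then finding the sign of the inner product with probability $2/3$ requires $\Omega(k)$ bits of communication, with any number of rounds and shared randomness.

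Now put $a=A(k)-5\omega(1/n)$. The hypothesis implies $a>\omega(1/n)\ge1/n$. Lemma 7 gives $k$ triples $(p_i,t_i,h_i)$ of multiples of $1/n$, with differences $a_i$ satisfying $|a_i|\ge a$. Order them so that $p_i\ge p_{i+1}+t_{i+1}+h_{i+1}$.

Starting from $0$, lay out consecutive cells of lengths $a/(k|a_i|)$. They fit in $[0,1]$. The first party places mass $t_i$ at the left or right end of cell $i$, according as $x_i=0$ or $1$. The second does the same with mass $h_i$ and a bit $y_i$. The second party also places

- mass $1-p_1-t_1-h_1$ at $0$;
- mass $p_i-p_{i+1}-t_{i+1}-h_{i+1}$ between cells $i$ and $i+1$;
- mass $p_k$ at the right end of the last cell.

The total mass is one, and the tail on cell $i$ is $p_i+t_ix_i+h_iy_i$. With $\xi_i=\operatorname{sgn}(a_i)(2x_i-1)$ and $\zeta_i=2y_i-1$, the CPT-value is

$$f_1(x)+f_2(y)+\frac a{4k}\langle\xi,\zeta\rangle,$$

where $f_1,f_2$ are known functions bounded by an absolute constant.

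The parties simulate the algorithm with at most $2Rs$ bits. The first also sends $f_1(x)$ to accuracy $a/(8\sqrt k)$, using $O(D)$ bits. By Chebyshev's inequality, with probability at least $3/4$ the second party learns the last term to within $3a/(8\sqrt k)$. Under the promise that term has magnitude at least $a/(2\sqrt k)$, so its sign is determined. Hence $2Rs+O(D)=\Omega(k)$. ∎

## E Proof of Proposition 4

**Part 1.** By Lemma 6 and continuity, some triple has difference $a_0\ne0$ and span in $[\gamma,1-\gamma]$, for some $\gamma>0$. Split its step $t$ into $\lceil k/\gamma\rceil$ equal parts using (2). All resulting triples are $k$-admissible. One has a difference of magnitude at least $|a_0|/\lceil k/\gamma\rceil$.

**Part 2.** The quantity $\Delta(p,t,h)$ is the difference of two nonnegative increments of $w$, each over an interval of length $t$ inside the span. So $|\Delta|$ is at most the rise of $w$ over the span, and these rises sum to at most one. This gives the bounds on $V_1$ and $A$. Admissibility gives $t\le1/k$, so also $|\Delta|\le\omega(1/k)$. Hence $V_2(k)^2\le\omega(1/k)$.

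**Part 3.** For $\alpha<1$, let $\theta=2^{-1/\alpha}<1/2$. Let $w$ be the Cantor function obtained by repeatedly keeping the two end subintervals of relative length $\theta$. An interval of length $\theta^j$ meets at most two intervals of generation $j$, and $w$ rises by $2^{-j}=(\theta^j)^\alpha$ on each. So $w$ is Hölder of order $\alpha$.

Fix a triple $(p,t,t)$ with difference $a_0\ne0$. Each of the $2^j$ intervals of generation $j$ contains a scaled copy, with step at most $\theta^j$ and difference $2^{-j}a_0$. This gives $A(k)=\Omega(1/k)$.

For $j\ge2$, half of the copies lie in $[\theta^2,1-\theta^2]$. Choose the least $j$ with $k\theta^j\le\theta^2$. These copies are then admissible, and their number is $2^{j-1}=\Theta(k^\alpha)$, which is at most $k$ for large $k$. Thus $V_1(k)=\Omega(1)$ and $V_2(k)=\Omega(k^{-\alpha/2})$.

For $\alpha=1$, take

$$w(p)=p+\tfrac12\sum_{j\ge1}j^{-2}\operatorname{dist}(p,2^{-j}\mathbb Z).$$

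Since $\frac12\sum_jj^{-2}<1$, this is a Lipschitz weight. On a dyadic interval of length $2^{-j}$, the earlier terms are affine, and the later terms vanish at the endpoints and midpoint. The second difference over that interval therefore has magnitude $2^{-j-1}j^{-2}$.

For $k\ge2$, choose $2^j\in[2k,4k)$ and take $k$ such intervals in $[1/4,3/4]$. Their triples are admissible and give all three bounds.

**Part 4.** Near either endpoint, the Tversky–Kahneman weight has $|w''|=O(\rho^{\eta-2})$. The Prelec weight satisfies this near $1$, and has $|w''(p)|=O(w(p)/p^2)$ near $0$. Both weights therefore satisfy

$$|w''|=O\big(\rho^{-2}\ln^{-4}(1/\rho)\big),\qquad w(2^{-j})+1-w(1-2^{-j})=O(j^{-2}).\tag{10}$$

On an admissible span, $t\le\rho/k$. Hence

$$|\Delta(p,t,h)|\le t\int_{\rm span}|w''|\le\frac1k\int_{\rm span}\rho\,|w''| .$$

By (10), $\rho|w''|$ is integrable on $(0,1)$. So $V_1(k)=O(1/k)$.

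Since $|w''|$ is bounded below on some interval, $A(k)=\Omega(k^{-2})$. For the reverse bound, consider spans with disjoint interiors and $|\Delta(p,t,t)|\ge a>0$. By (10), there is $N=O(a^{-1/2})$ such that $w$ rises by less than $a$ on $[0,2^{-N}]$ and on $[1-2^{-N},1]$.

Cut $[0,1]$ at the points where $\rho=2^{-j}$, for $1\le j\le N$. At most $2N$ spans have a cut in their interior, and no span lies in an outer piece. On a piece where $2^{-j-1}\le\rho\le2^{-j}$, we have $|\Delta(p,t,t)|=O(t^24^jj^{-4})$. That piece therefore contains $O(a^{-1/2}j^{-2})$ spans. The total is $O(a^{-1/2})$, which gives $A(k)=O(k^{-2})$.

For CVaR, a difference is nonzero only if its span has $\beta$ in its interior, and it is then at most $t/\beta$ in magnitude. At most one span in a family has this property. ∎

## F Proof of Proposition 5

**Part (i).** The sure outcome $a$ has CPT-value $a$. Encode $O(\log(1/\epsilon))$ times independently, and take a majority vote for each multiple $a$ of $\epsilon$ in $[0,1]$. With probability at least $1-\epsilon^2$, all votes with $|a-\mathbb C(\mu+\nu)|>\epsilon$ are correct.

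Output the largest $a$ for which the lottery wins, or zero if there is none. On that event the error is at most $2\epsilon$, and it is always at most one. The mean square error is at most $5\epsilon^2$.

**Part (ii).** Consider the mixtures whose probabilities are multiples of $1/(mn)$. There are at most $(mn+1)^m$ of them. Every mixture is within total variation $1/n$ of one of these, and hence within $\omega(1/n)$ in CPT-value.

Evaluate each of them by Algorithm 1 and (1), taking the median over the independent copies. By Theorem 2, Chebyshev's inequality, Hoeffding's inequality and a union bound, all medians are within $O(V_2(k)/k+\omega(1/n))$ of their targets with probability at least $2/3$. Return a mixture with the largest median. ∎
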